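\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\begin{center}
{\Large\bf Rate-Optimal Inference for a Special Bilinear Time Series Model\\[4pt] without Invertibility}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract.}
The residual recursion of a non-invertible bilinear model diverges, and inference has therefore relied on conditional moments. For the model
$$Y_t=\mu+\phi Y_{t-2}+bY_{t-2}\varepsilon_{t-1}+\varepsilon_t,$$
Ling, Peng and Zhu (2015) obtained a $\sqrt n$-consistent estimator in this way, assuming a fourth moment of the errors. We show that this rate is far from optimal when the errors have finite variance and a positive density, which is unknown and subject only to mild regularity. Throughout the stationarity region with $b\ne0$, least squares with a fitted initial value estimates $b$ and $\phi-b\mu$ with error $o_p(1/n)$. In the non-invertible case the error is $O_p(n^{-1/\alpha})$, where $\alpha\in(0,1)$ solves a Kesten-type equation, and a matching local minimax lower bound holds. The parameters $\mu$ and $\sigma^2$ can be estimated as accurately, to first order, as if the innovations were observed.

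\section{Introduction}
A bilinear time series, in the sense of Granger and Andersen (1978), is an ARMA process to which products of past observations and past errors have been added. One of the simplest examples is
\begin{equation}\label{mod}
Y_t=\mu+\phi Y_{t-2}+bY_{t-2}\varepsilon_{t-1}+\varepsilon_t,
\end{equation}
where the $\varepsilon_t$ are i.i.d.\ with mean zero and variance $\sigma^2$.

Least squares estimation for bilinear models goes back to Pham and Tran (1981). Liu (1990) proved asymptotic normality assuming that the derivatives of the residuals are square integrable, which is hard to satisfy with unbounded errors. Grahn (1995) avoided residuals by fitting conditional moments, at the price of $EY_t^8<\infty$. The closest work to ours is Ling, Peng and Zhu (2015). Their Theorem 2 states that a GARCH-type maximum likelihood estimator (GMLE) of $\theta=(\mu,\phi,\sigma^2,b^2)^\top$ in (\ref{mod}) is strongly consistent and asymptotically normal at rate $\sqrt n$, provided that $b\neq0$, $E\ln|\phi+b\varepsilon_1|<0$ and $E\varepsilon_1^4<\infty$. Quasi-likelihood results for other bilinear models are given by Aknouche (2015) and Bibi and Ghezal (2018). We know of no published result that improves the rate $\sqrt n$ for (\ref{mod}), or that determines the best rate when it is not invertible.

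To see why more is possible, put $\eta_t=\mu+\varepsilon_t$ and $a=\phi-b\mu$. The model becomes
\begin{equation}\label{mod2}
Y_t=(a+b\eta_{t-1})Y_{t-2}+\eta_t .
\end{equation}
When (\ref{mod2}) is solved recursively for $\eta_t$, an error in the initial value is multiplied at each step by $-bY_{t-2}$. It dies out if $\gamma=E\ln|bY_0|$ is negative, the invertible case, and it explodes if $\gamma>0$. In the latter case, however, the recursion is stable backwards in time. Now a sample of size $n$ typically contains some $Y_{j-2}$ of order $1/n$, and then $\eta_j=Y_j+O(1/n)$ whatever the parameters are. The backward recursion gives a second value of $\eta_j$, which does depend on $(a,b)$. Equating the two constrains $(a,b)$ to within $1/n$. Runs of small observations turn out to be more informative still, and they determine the optimal rate.

This paper finds that rate, $n^{1/\alpha}$ with $\alpha<1$, and shows that a global least squares estimator (LSE) attains it. The same argument covers $\gamma\le0$, so the sign of $\gamma$ need not be known. Compared with Ling, Peng and Zhu (2015), we add an assumption on the error density, and we need the fourth moment only for the limit law of the estimator of $\sigma^2$.

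Several ingredients have precedents. Backward residuals are familiar for non-invertible moving averages (Lii and Rosenblatt, 1992), and rates $n^{1/\alpha}$ occur in autoregressions with infinite variance errors (Davis, Knight and Liu, 1992). Sornette and Pisarenko (2008) studied the extreme sensitivity of bilinear residuals to parameters and initial values, as an obstacle to estimation. Hung (1995) observed that a few stretches of a noisy chaotic orbit carry most of the information on its parameter. Tikhomirov (2014) reduced shadowing in linear skew products to a ruin problem, and a similar reduction underlies our Lemmas 3 and 4. The notion of a valley is borrowed from Sinai (1982). Lemma 2 is a tail estimate of the type of Kesten (1973), for which Markov-dependent versions are due to Roitershtein (2007) and Collamore (2009). We prove directly the uniform version that we need.

The estimators and theorems are in Section 2, followed by examples in Section 3 and conclusions in Section 4. Section 5 contains the proofs.

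\section{Estimation and Asymptotic Results}
Write $\beta=(a,b)^\top$, mark true values by the subscript $0$, and let $|\cdot|$ be the $\ell_1$ norm on $\mathbb R^2$.

\begin{assumption}
$b_0\ne0$, $E\ln|\phi_0+b_0\varepsilon_1|<0$, $E\varepsilon_1=0$ and $E\varepsilon_1^2=\sigma_0^2<\infty$. The error $\varepsilon_1$ has a continuous, strictly positive density $f$ with $\sup_e|e|f(e)<\infty$.
\end{assumption}

Normal, Laplace and logistic errors qualify, as do Student errors with more than two degrees of freedom. By Theorem 1 of Ling, Peng and Zhu (2015), the model has a unique strictly stationary solution. It is ergodic and equals
\begin{equation}\label{series}
Y_t=\eta_t+\sum_{i\ge1}A_{t-1}A_{t-3}\cdots A_{t-2i+1}\,\eta_{t-2i},\qquad A_t=a_0+b_0\eta_t=\phi_0+b_0\varepsilon_t .
\end{equation}
We observe $Y_0,\dots,Y_n$ from this solution, and we put $\gamma=E\ln|b_0Y_0|$, which is finite. The first theorem defines the exponent of our rate.

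\begin{theorem}
Under Assumption 1, the limit
$$c(s)=\lim_{k\to\infty}\big(E|Y_1\cdots Y_k|^{-s}\big)^{1/(ks)},\qquad 0<s<1,$$
exists. It is continuous and strictly increasing, with $c(0+)=|b_0|e^{-\gamma}$ and $c(1-)=\infty$. Hence, if $\gamma>0$, there is a unique $\alpha\in(0,1)$ such that $c(\alpha)=|b_0|$.
\end{theorem}

For an initial value $z\in\mathbb R$, define residuals and their sum of squares by
$$e_1(\beta,z)=z,\qquad e_t(\beta,z)=Y_t-\{a+be_{t-1}(\beta,z)\}Y_{t-2},\qquad
L_n(\beta,\mu,z)=\sum_{t=1}^n\{e_t(\beta,z)-\mu\}^2 .$$
Let $B=\{\beta:|a|\le\bar a,\ \underline b\le|b|\le\bar b\}$ with $\underline b>0$. The LSE $(\hat\beta_n,\hat\mu_n,\hat z_n)$ is any measurable minimizer of $L_n$ over $B\times[-\bar\mu,\bar\mu]\times\mathbb R$. A minimizer exists because $L_n$ is continuous and $L_n\ge(z-\mu)^2$. For fixed $b$ the criterion is quadratic in $(a,\mu,z)$. Put $\hat\eta_t=e_t(\hat\beta_n,\hat z_n)$.

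We estimate $\mu$ and $\sigma^2$ by the mean and variance of the $\hat\eta_t$. If $\gamma>0$, all residuals can be used. To cover every $\gamma$ by one rule, let
$$\mathcal C_t=\{(\beta,z)\in B\times\mathbb R:\ \max_{i\le t}|e_i(\beta,z)|\le n\}.$$
Call a time $t\in\{2,\dots,n\}$ \emph{resolved} if $e_t(\beta,z)$ varies by at most $1/n$ over $\mathcal C_{t-1}$. Let $\mathcal T_n$ be the set of resolved times if there are at least $n/2$ of them, and $\{1,\dots,n\}$ otherwise. Define
$$\tilde\mu_n=\frac1{\#\mathcal T_n}\sum_{t\in\mathcal T_n}\hat\eta_t,\qquad
\tilde\sigma_n^2=\frac1{\#\mathcal T_n}\sum_{t\in\mathcal T_n}(\hat\eta_t-\tilde\mu_n)^2,\qquad
\tilde\phi_n=\hat a_n+\hat b_n\tilde\mu_n,$$
and $\tilde\theta_n=(\tilde\mu_n,\tilde\phi_n,\tilde\sigma_n^2,\hat b_n^2)^\top$. Our main result is the following.

\begin{theorem}
Suppose that Assumption 1 holds, $\beta_0\in B$ and $|\mu_0|<\bar\mu$. As $n\to\infty$:

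(a) $\sqrt n(\hat\beta_n-\beta_0)\to0$ almost surely, and $n(\hat\beta_n-\beta_0)\to0$ in probability.

(b) If $\gamma>0$, then
$$\hat\beta_n-\beta_0=O_p(n^{-1/\alpha})\qquad\text{and}\qquad\sum_{t=1}^n|\hat\eta_t-\eta_t|=O_p(1).$$
If $\gamma\le0$, then $n^\kappa(\hat\beta_n-\beta_0)\to0$ almost surely for every $\kappa>0$.

(c) $\tilde\sigma_n^2\to\sigma_0^2$ in probability, and
$$\sqrt n\,(\tilde\mu_n-\mu_0,\ \tilde\phi_n-\phi_0)=(1,\ b_0)\,\frac1{\sqrt n}\sum_{t=1}^n\varepsilon_t+o_p(1).$$
If also $E\varepsilon_1^4<\infty$, then $\sqrt n(\tilde\theta_n-\theta_0)\overset d\to N(0,V)$, where $V$ is the covariance matrix of $(\varepsilon_1,b_0\varepsilon_1,\varepsilon_1^2,0)^\top$.
\end{theorem}

\begin{remark}
The limit laws of $\tilde\mu_n$ and $\tilde\sigma_n^2$ are those of the sample mean and variance of the unobserved $\eta_1,\dots,\eta_n$. Standard errors for $\tilde\mu_n$ and $\tilde\phi_n$ are simply $\tilde\sigma_n/\sqrt n$ and $|\hat b_n|\tilde\sigma_n/\sqrt n$. Unlike the GMLE, the LSE needs no separate step for the sign of $b$.
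\end{remark}

\begin{remark}
Let $\gamma>0$ and let $k_n\to\infty$ with $k_n\le n$. The proof of Theorem 2 shows that the region
$\{\beta\in B:\min_{|\mu|\le\bar\mu,\,z}L_n(\beta,\mu,z)\le\min L_n+k_n\}$
contains $\beta_0$ with probability tending to one and has diameter $O_p(k_n^{1/2}n^{-1/\alpha})$. Its construction does not involve $\alpha$.
\end{remark}

The rate $n^{1/\alpha}$ cannot be improved in any direction, even if $\mu_0$ and $f$ are known. Keep the law of $\eta_t$ fixed. For $\beta$ near $\beta_0$, let $P_{n,\beta}$ be the law of $(Y_0,\dots,Y_n)$ for the stationary solution of (\ref{mod2}). Write $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

\begin{theorem}
Suppose that Assumption 1 holds, $\gamma>0$, and $|\ln f(e+h)-\ln f(e)|\le C(1+|e|)|h|$ for all $e$ and all $|h|\le1$. Then
\begin{equation}\label{tv}
\lim_{\zeta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{|\beta-\beta_0|\le\zeta n^{-1/\alpha}}d_{TV}(P_{n,\beta},P_{n,\beta_0})=0 .
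\end{equation}
Consequently, for all small $\zeta>0$, every $v\in\mathbb R^2$ with $|v|=1$ and every sequence of estimators $S_n$,
$$\liminf_{n\to\infty}\ \sup_{|\beta-\beta_0|\le\zeta n^{-1/\alpha}}P_{n,\beta}\big(|S_n-v^\top\beta|\ge\tfrac14\zeta n^{-1/\alpha}\big)\ge\tfrac13 .$$
\end{theorem}

\begin{remark}
The four error laws named above satisfy the extra condition. By (\ref{tv}) and Theorem 2(b), if $\zeta$ is small and $M$ and $n$ are large, then $P_{n,\beta}(|\hat\beta_n-\beta|>Mn^{-1/\alpha})\le1/4$ uniformly over the same neighborhoods. The upper and lower bounds therefore agree up to a constant factor.
\end{remark}

\section{Examples}
The non-invertible case is a large part of the stationarity region. First fix $\phi$, $b$ and $f$ as in Assumption 1. By (\ref{series}), $Y_0=\mu S+S'$, where $S$ and $S'$ do not involve $\mu$. Here $S=1+A_{-1}S''$ with $S''$ independent of $A_{-1}$, so $S\ne0$ almost surely. The density of $Y_0$ is bounded by $\sup f$ for every $\mu$, and hence $\gamma\to\infty$ as $|\mu|\to\infty$. Thus the model is non-invertible whenever its intercept is large enough.

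Next let $\mu=\phi=0$ and $\varepsilon_t\sim N(0,\sigma^2)$. Put $\omega=\exp\{E\ln(b\varepsilon_1)^2\}\approx b^2\sigma^2/3.562$, so that the stationarity condition is $\omega<1$. Given $Y_{t-2}$, the variable $Y_t$ is $N(0,\sigma^2(1+b^2Y_{t-2}^2))$. Jensen's inequality gives
$$2\gamma=\ln\omega+E\ln(1+b^2Y_0^2)\ge\ln\omega+\ln(1+e^{2\gamma}),$$
that is, $e^{2\gamma}\ge\omega/(1-\omega)$. So $\gamma>0$ whenever $1/2<\omega<1$, and in particular for $1.34\le|b\sigma|\le1.88$.

\section{Conclusions}
Under Assumption 1, the failure of invertibility does not prevent the recovery of the innovations of model (\ref{mod}). Least squares with a fitted initial value recovers them with a total error that is bounded in probability, and it estimates $(\phi-b\mu,b)$ at the optimal rate $n^{1/\alpha}$. We have not identified the limit law of $n^{1/\alpha}(\hat\beta_n-\beta_0)$, and we claim no sharpness for $\gamma\le0$. The results are asymptotic. They rest on rare stretches of data, and finite sample behavior is not studied here.

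\section{Proofs}
Assumption 1 is in force throughout. The constants $C<\infty$ and $q\in(0,1)$ may change from line to line. Put $\xi_t=1+|\eta_t|$. As in Ling, Peng and Zhu (2015), we use the Markov chain $X_t=(Y_t,Z_t)$ given by
$$Y_{t+1}=Z_t+\eta_{t+1},\qquad Z_{t+1}=A_{t+1}Y_t .$$
We write $P_x$ and $E_x$ when $X_0=x=(x_1,x_2)$, and $\mathcal F_t=\sigma(X_0,\eta_1,\dots,\eta_t)$.

Since $E\ln|A_1|<0$ and $E|A_1|<\infty$, there is $\delta\in(0,1)$ with $E|A_1|^\delta<1$. Two copies of the chain driven by the same errors therefore satisfy
\begin{equation}\label{couple}
E|X_k-X_k'|^\delta\le Cq^kE|X_0-X_0'|^\delta .
\end{equation}
The invariant law $\nu$ is thus unique, and it has a moment of order $\delta$ by (\ref{series}). Since $(1+|e|)f(e)$ is bounded, splitting at $|Y_1|=1$ gives
\begin{equation}\label{neg}
\sup_xE_x(\xi_1/|Y_1|)^s<\infty,\qquad 0\le s<1 .
\end{equation}
Iterating (\ref{neg}) with a slightly larger exponent shows that, for fixed $k$ and $s<1$, the variables $|Y_1\cdots Y_k|^{-s}$ are uniformly integrable over all $x$ and all values of $\beta$.

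Let $C_0$ be the space of continuous functions on $\mathbb R^2$ vanishing at infinity. For $0\le s<1$ put
$$T_sg(x)=E_x\{|Y_1|^{-s}g(X_1)\},\qquad \rho(s)=\lim_{k\to\infty}\big(\sup_xE_x|Y_1\cdots Y_k|^{-s}\big)^{1/k}.$$
The limit exists by submultiplicativity and is the spectral radius of $T_s$. Jensen's inequality for the stationary chain gives
\begin{equation}\label{jensen}
\rho(s)\ge\exp(-sE\ln|Y_0|)>0 .
\end{equation}

\begin{lemma}
(a) For $0\le s<1$, $T_s$ maps $C_0$ into itself. The measure $E_x\{|Y_1Y_2|^{-s};X_2\in\cdot\}$ is absolutely continuous, and it is continuous in total variation as a function of $x$ and of the parameter $\beta$ of the chain, $b\neq0$.

(b) $P_x(X_3\in O)>0$ for every $x$ and every nonempty open set $O$.

(c) For $0<s<1$, $E_x|Y_1Y_2|^{-s}\to0$ as $|x|\to\infty$. There are a function $r_s\in C_0$ with $0<r_s\le1$ and a probability measure $\ell_s$ such that $T_sr_s=\rho(s)r_s$ and $\ell_sT_s=\rho(s)\ell_s$.
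\end{lemma}

\begin{proof}
(a) The vector $X_1=(x_2+\eta_1,A_1x_1)$ is continuous in $x$ and tends to infinity almost surely with $x$. Uniform integrability gives the first claim.

The map $F:(\eta_1,\eta_2)\mapsto X_2$ is polynomial. Its Jacobian $b^2x_1(x_2+\eta_1)-a-b\eta_2$ vanishes only on a line. The measure in question is the image under $F$ of the density $|Y_1Y_2|^{-s}f(\eta_1-\mu_0)f(\eta_2-\mu_0)$, so it is absolutely continuous. This density is continuous in $(x,\beta)$ as an element of $L^1(\mathbb R^2)$, by uniform integrability, and taking images does not increase total variation. It therefore suffices to prove continuity, at a given $(x,\beta)$, for the image of a fixed integrable function. By approximation and linearity, we may take this function to be continuous and supported in a small ball away from the line. On that ball $F$ is a diffeomorphism for all nearby $(x,\beta)$ and depends smoothly on them. The change of variables formula finishes the proof.

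(b) Fix a target $(y^*,z^*)$. Choose $\eta_1$ so that $Y_1\ne0$ and $Y_1z^*\le0$, and take $\eta_3=y^*-A_2Y_1$. Then $Y_3=y^*$ and
$$Z_3=\{a_0+b_0y^*-b_0(a_0+b_0\eta_2)Y_1\}(Z_1+\eta_2).$$
This quadratic in $\eta_2$ has real zeros and leading coefficient $-b_0^2Y_1$, so it takes the value $z^*$. The claim follows by continuity, since $f>0$.

(c) We have $Y_1=x_2+\eta_1$ and $Y_2=A_1x_1+\eta_2$. If $|x_2|$ or $|x_1|$ tends to infinity, one of them tends to infinity in probability, while the reciprocal of the other is tight by (\ref{neg}). Uniform integrability gives the first claim. Together with (a) and the Arzel\`a--Ascoli theorem, it shows that $T_s^2$ is compact on $C_0$.

By the theorem of Krein and Rutman (1948), if a compact positive operator on $C_0$ has a positive spectral radius, then both it and its adjoint have a nonzero nonnegative eigenvector for that value. If $g$ is such an eigenvector of $T_s^2$, then $\rho(s)g+T_sg$ is one of $T_s$, and likewise for the adjoint. After normalization this gives $r_s$ and $\ell_s$. Finally $r_s=\rho(s)^{-3}T_s^3r_s>0$ by (b).
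\end{proof}

\begin{proof}[Proof of Theorem 1]
Since $\rho(s)^k\nu(r_s)\le E|Y_1\cdots Y_k|^{-s}\le\|T_s^k\|$, the limit exists and $c(s)=\rho(s)^{1/s}$. By H\"older's inequality $\ln\rho$ is convex, so $c$ is continuous.

Let $s'=ps$ with $0<p<1$. Under $P_x$ the variable $|Y_1|^{-s}r_s(X_1)$ is unbounded, hence not constant. Jensen's inequality is therefore strict and gives $T_{s'}(r_s^p)<\rho(s)^pr_s^p$ everywhere. Integrating with respect to $\ell_{s'}$ yields $\rho(s')<\rho(s)^p$, that is, $c(s')<c(s)$.

Let $K=\{|x|\le1\}$. For $x\in K$ we have $E_x\{|Y_1|^{-s};|Y_1|\le1\}\ge C^{-1}/(1-s)$, and on $\{|Y_1|\le1\}$ the state $X_1$ lies in a fixed compact set. On that set the continuous function $E_x\{(1-|X_3|)^+\prod_{i\le3}(1+|Y_i|)^{-1}\}$ has a positive minimum, by Lemma 1(b). Hence $T_s^41_K\ge C^{-1}(1-s)^{-1}1_K$ with $C$ free of $s$. So $\rho(s)^4\ge C^{-1}/(1-s)$ and $c(1-)=\infty$.

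It remains to find $c(0+)$. The lower bound is (\ref{jensen}). For the upper bound, put
$$H_k=\sum_{t=1}^k\ln(|Y_t|\wedge M),\qquad \lambda=E\ln(|Y_0|\wedge M),\qquad g(x)=\tfrac12E_xH_2-\lambda .$$
The function $g$ is bounded and continuous, and $\nu(g)=0$. As in Lemma 1(c), $\liminf_{|x|\to\infty}E_xH_2\ge\ln M-C$ with $C$ free of $M\geq1$. So for large $M$ the negative part of $g$ has compact support.

For any sequence $x^{(k)}$, a vague limit point of $k^{-1}\sum_{t<k}P_{x^{(k)}}(X_t\in\cdot)$ is invariant, because $T_0$ preserves $C_0$. It is therefore a multiple of $\nu$, possibly zero. It follows that $\liminf_k\inf_xk^{-1}\sum_{t<k}E_xg(X_t)\ge0$. The sum here differs from $E_xH_k-k\lambda$ by a bounded amount. Given $\zeta>0$, we can thus fix $k$ with $\inf_xE_xH_k\ge k(\lambda-\zeta)$. Since $\sup_xE_xe^{|H_k|/2}<\infty$ by (\ref{neg}),
$$\rho(s)^k\le\sup_xE_xe^{-sH_k}\le1-sk(\lambda-\zeta)+O(s^2)\qquad(s\downarrow0).$$
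So $\ln c(0+)\le\zeta-\lambda$. Let $\zeta\to0$ and $M\to\infty$.
\end{proof}

For a given $s\in(0,1)$, fix $0<s_1<s<s_2<1$ and put
$$\Pi_k=\prod_{i=1}^k|c(s)Y_i|^{-1},\qquad W=\sum_{k\ge0}\Pi_k\xi_{k+2},\qquad\psi(u)=\min(u^{s_1},u^{s_2}).$$
The function $\psi$ is increasing and subadditive, and $\psi(u)\le u^s$. Since $c(s_1)<c(s)$,
\begin{equation}\label{geo}
\sup_xE_x\Pi_k^{s_1}\le Cq^k .
\end{equation}

\begin{lemma}
(a) For all $x$ and all $y>0$, $\sum_{k\ge0}E_x\psi(\Pi_k\xi_{k+2}/y)\le Cy^{-s}$. In particular $P_x(W>y)\le Cy^{-s}$.

(b) For every compact set $K$ there are a compact set $K'$ and constants $M>1$, $p>0$ with the following property. For $x\in K$, $y\ge1$ and $\tau=\min\{k:\Pi_k\notin[1/M,y]\}$,
$$P_x\Big(\Pi_\tau>y,\ X_\tau\in K',\ \sum_{k\le\tau-2}\Pi_k\xi_{k+2}\le My\Big)\ge py^{-s},\qquad P_x(\tau>k)\le Cq^k .$$
\end{lemma}

\begin{proof}
(a) By Lemma 1(c), there is a compact set $K_0$ outside which $E_x\Pi_2^{s_i}\le1/2$ for $i=1,2$. For $j\in\mathbb Z$, let $N_j$ be the number of $k\ge0$ with $X_k\in K_0$ and $e^j<\Pi_k\le e^{j+1}$. The sequence $\Pi_k^sr_s(X_k)$ is a nonnegative martingale, and $r_s$ is bounded away from zero on $K_0$. The maximal inequality gives $P_x(N_j\ge1)\le Ce^{-sj}$. By the strong Markov property and (\ref{geo}),
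$$E_xN_j\le Ce^{-sj}\sum_{k\ge0}\sup_{x'}P_{x'}(\Pi_k\ge e^{-1})\le Ce^{-sj}.$$
Moreover,
$$E\{\psi(\Pi_{k+2}/y)\mid\mathcal F_k\}\le\min_{i=1,2}\,(\Pi_k/y)^{s_i}E_{X_k}\Pi_2^{s_i}\le\psi(\Pi_k/y)\{\tfrac12+C1_{K_0}(X_k)\}.$$
The sum $\Sigma=\sum_kE_x\psi(\Pi_k/y)$ is finite by (\ref{geo}), and its first two terms are at most $Cy^{-s}$. Hence
$$\Sigma\le Cy^{-s}+\tfrac12\Sigma+C\sum_{j\in\mathbb Z}\psi(e^{j+1}/y)e^{-sj}\le\tfrac12\Sigma+Cy^{-s},$$
where we used $s_1<s<s_2$. Thus $\Sigma\le Cy^{-s}$. As $\xi_{k+2}$ is independent of $\Pi_k$, the first claim follows on replacing $y$ by $y/\xi$ and integrating over the law of $\xi_1$. The second follows from the subadditivity of $\psi$.

(b) Let $\tau'=\inf\{k:\Pi_k>y\}$. Expectations involving $\tau'$ are taken over $\{\tau'<\infty\}$. By (\ref{neg}) and (a),
$$E_x\Pi_{\tau'}^{s_2}\le C\sum_kE_x(\Pi_k^{s_2};\Pi_k\le y)\le Cy^{s_2-s}.$$
Hence $E_x(\Pi_{\tau'}^s;\Pi_{\tau'}>Dy)\le CD^{s-s_2}$ for $D\ge1$. Before $\tau'$ the martingale is bounded by $y^s$, and it tends to zero by (\ref{geo}). Optional stopping therefore gives, for any $\zeta>0$,
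$$r_s(x)=E_x\{\Pi_{\tau'}^sr_s(X_{\tau'})\}\le CD^{s-s_2}+C\zeta+(Dy)^sP_x\{\tau'<\infty,\ r_s(X_{\tau'})\ge\zeta\}.$$
Choose $D$ and $\zeta$ so that the first two terms add up to at most $\frac12\min_Kr_s$, and let $K'=\{r_s\ge\zeta\}$. The last probability is then at least $2py^{-s}$ for some $p>0$.

By (a) and the strong Markov property, each of the events $\{W>My\}$ and $\{\tau<\tau'<\infty\}$ has probability at most $C(My)^{-s}$. Removing them, with $M$ large, proves the first bound. The second follows from (\ref{geo}), since $\tau>k$ implies $\Pi_k\ge1/M$.
\end{proof}

For a candidate $(\beta,z)$, write
$$\Delta=(\Delta_1,\Delta_2)^\top=\beta-\beta_0,\qquad d_t=e_t(\beta,z)-\eta_t,\qquad\|d\|_n=\max_{1\le t\le n}|d_t|.$$
Subtracting the two recursions gives $d_{t+1}=-Y_{t-1}(bd_t+\Delta_1+\Delta_2\eta_t)$. Almost surely no $Y_t$ vanishes. So for $1\le t\le u$,
\begin{equation}\label{key}
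d_t=\pi_{t,u}(b)\,d_u-\frac1b\sum_{i=t}^{u-1}\pi_{t,i}(b)(\Delta_1+\Delta_2\eta_i),\qquad
\pi_{t,u}(b)=\prod_{i=t-1}^{u-2}(-bY_i)^{-1}.
\end{equation}
The next two lemmas compare $d$ with $\Delta$ in opposite directions.

\begin{lemma}
Let $\gamma>0$, and start the chain from any law under which $Y_0$ has a bounded density. There are random variables $C_n=O_p(1)$ such that, for all $(\beta,z)$ with $|b-b_0|\le n^{-1/2}$,
$$\sum_{t=1}^n\xi_t|d_t|\le C_n\big(n^{1/\alpha}|\Delta|+|d_n|\big).$$
\end{lemma}

\begin{proof}
Take $s=\alpha$ and put $G_{t,k}=\xi_t|\pi_{t,t+k}(b_0)|\xi_{t+k}$. For $k\ge2$, $G_{t,k}$ is the product of $\xi_t/|b_0^2Y_{t-1}Y_t|$ and a factor which, given $\mathcal F_t$, has the law of $\Pi_{k-2}\xi_k$ under $P_{X_t}$. By (\ref{neg}), the moments of order $\alpha$ of the first factor, of $G_{t,0}$ and of $G_{t,1}$ are bounded in $t\ge1$. Lemma 2(a) and (\ref{geo}) give
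\begin{equation}\label{G}
\sum_{k\ge0}E\psi(G_{t,k}/y)\le Cy^{-\alpha},\qquad EG_{t,k}^{s_1}\le Cq^k .
\end{equation}
By subadditivity, $P(\sum_{t\le n}\sum_kG_{t,k}>y)\le Cny^{-\alpha}$, so this double sum is $O_p(n^{1/\alpha})$. With $\lambda=|b_0/b|$, identity (\ref{key}) for $u=n$ yields
$$\sum_{t=1}^n\xi_t|d_t|\le|d_n|\sum_{k<n}\lambda^kG_{n-k,k}+\frac{|\Delta|}{|b|}\sum_{t\le n}\sum_{k\ge0}\lambda^kG_{t,k}.$$
Fix $\lambda_0>1$ with $q\lambda_0^{s_1}<1$, where $q$ is as in (\ref{G}). For large $n$ we have $\lambda\le\lambda_0$, and $\lambda^k\le C$ for $k\le\sqrt n$. By (\ref{G}), the moment of order $s_1$ of $\sum_{k<n}\lambda_0^kG_{n-k,k}$ is bounded, and that of $\sum_{t\le n}\sum_{k>\sqrt n}\lambda_0^kG_{t,k}$ tends to zero. The lemma follows.
\end{proof}

\begin{lemma}
(a) Let $0<s<1$ and $0<\kappa<1/s$. Almost surely, for all large $n$, the bound $|\Delta|\le Cn^{-\kappa}\|d\|_n$ holds for all $(\beta,z)$ with $\underline b\le|b|\le c(s)$.

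(b) Let $\gamma>0$. There are $C_n=O_p(1)$ such that, with probability tending to one, $|\Delta|\le C_nn^{-1/\alpha}\|d\|_n$ for all $(\beta,z)$ with $|b-b_0|\le n^{-1/2}$.
\end{lemma}

\begin{proof}
In case (a), put $y=n^\kappa$. In case (b), put $s=\alpha$ and $y=(\zeta^2n)^{1/\alpha}$ for a small fixed $\zeta>0$. Call $b$ admissible if it lies in the stated range. Throughout, $n$ is large, and the constants do not depend on $n$, $\zeta$ or $b$.

\emph{Step 1: two valleys suffice.} For times $t<j<u$, put $w_i=|\pi_{t,i}(b)/\pi_{t,j}(b)|$. Call $(t,j,u)$ a valley if, for every admissible $b$,
$$w_t+w_u\le1/y\qquad\text{and}\qquad\sum_{t\le i<u,\ i\ne j}w_i\xi_i\le\tfrac12 .$$
For a valley in $[1,n]$, dividing (\ref{key}) by $\pi_{t,j}(b)$ gives
$$|\Delta_1+\Delta_2\eta_j|\le|b|\,\|d\|_n/y+|\Delta|/2 .$$
Suppose there is one such valley with $\eta_j\ge1$ and another with $\eta_j\le-1$. By convexity, the larger of the two left sides is at least $\max_\pm|\Delta_1\pm\Delta_2|=|\Delta|$. Hence
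\begin{equation}\label{rigid}
|\Delta|\le2|b|\,\|d\|_n/y .
\end{equation}

\emph{Step 2: one trial.} Fix a sign $\pm$ and a compact set $K$ with $\nu(K)>1/2$, and start the chain at $x\in K$. With $\tau$ as in Lemma 2(b), put $t=2$, $j=\tau+3$ and $u=j+m+2$. Here $m=\lceil2\sqrt{\log_2y}\,\rceil$ in case (a), and $m=\lfloor\sqrt n\rfloor$ in case (b). The trial succeeds if the following three events occur.

\emph{Descent.} The first event of Lemma 2(b) occurs and $\tau\le\sqrt n$. This has probability at least $py^{-s}/2$. It implies $\{|b|/c(s)\}^i\le C$ for $0\le i\le\tau$ and all admissible $b$.

\emph{Bottom.} For a large constant $R$, chosen below,
$$|Y_{\tau+1}|\le R^{-2},\qquad\eta_{\tau+2}\in[R,R+1],\qquad\pm\eta_{\tau+3}\in[1,2].$$
Since $X_\tau\in K'$ and $f$ is positive and continuous, the conditional probability of this event is at least some $p_R>0$. On it, $\xi_{\tau+1}\le C$, $|Z_{\tau+1}|\le C$ and $|Z_{\tau+2}|\le C/R$. So $|Y_{\tau+2}|\ge R/2$ and $|Y_{\tau+3}|\ge1/2$ when $R$ is large.

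\emph{Ascent.} For every admissible $b$,
\begin{equation}\label{asc}
\xi_{j+1}+\sum_{k=0}^{m-1}\xi_{j+k+2}\prod_{i=1}^k|bY_{j+i}|^{-1}\le C,\qquad\prod_{i=1}^m|bY_{j+i}|^{-1}\le\frac Cy .
\end{equation}
In case (b), the products are within a constant factor of those for $b_0$. By Lemma 2(a) and (\ref{geo}), the event (\ref{asc}) then has conditional probability at least $1/2$ for a suitable $C$, whatever $X_j$ is.

In case (a), fix $R_0$ with $\underline bR_0\ge2$ and $|b_0|R_0-|a_0|\ge2$. Suppose that $|\eta_{j+i}|\in[R_0,R_0+1]$ and $\eta_{j+i}Z_{j+i-1}\ge0$ for $1\le i\le m+1$. Then $|Y_{j+i}|\ge R_0$, and $|Y_{j+i}|\ge2|Y_{j+i-2}|$ for $i\ge3$. So $|bY_{j+i}|\ge2^{i/2}$, the $k$th product is at most $2^{-k^2/4}$, and (\ref{asc}) holds. The conditional probability is at least $e^{-Cm}=n^{-o(1)}$, whatever $X_j$ is.

We check that a successful trial is a valley. The constants $C$ do not depend on $R$. For $0\le k\le\tau$,
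$$w_{k+2}=\prod_{i=k+1}^{\tau+1}|bY_i|\le CR^{-2}\,\Pi_k/\Pi_\tau .$$
Since $\Pi_{\tau-1}\le y<\Pi_\tau$, we get $w_t\le C/(R^2y)$ and
$$\sum_{t\le i<j}w_i\xi_i\le CR^{-2}(M+\xi_{\tau+1}+\xi_{\tau+2})\le C/R .$$
On the other side, $w_{j+1}=|bY_{\tau+2}|^{-1}\le C/R$ and $w_{j+2}=w_{j+1}/|bY_{\tau+3}|\le C/R$. Then (\ref{asc}) gives $\sum_{j<i<u}w_i\xi_i\le C/R$ and $w_u\le C/(Ry)$. For a large fixed $R$, therefore, $(t,j,u)$ is a valley with $\pm\eta_j\ge1$. Uniformly in $x\in K$, the success probability is at least $n^{-\kappa s-o(1)}$ in case (a), and at least $p'/(\zeta^2n)$ in case (b), where $p'>0$.

End the trial at time $\tau$ if $\Pi_\tau\le y$, and at time $u$ otherwise. By Lemma 2, its mean length is at most $E_x\tau+C(m+5)y^{-s}$, which is bounded by a constant $C_1$ for large $n$.

\emph{Step 3: repeated trials.} Run successive trials along the stationary chain from time $0$. Each begins at the first visit to $K$ at or after the end of the previous one. By the ergodic theorem, almost surely for large $n$, the chain visits $K$ more than $n/4$ times in $[0,n/2]$. No visit falls in a gap between trials. Hence the first $N$ trials end by time $n/2$ unless their total length exceeds $n/4$, an event of probability at most $4C_1N/n$.

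In case (b), take $N=\lceil\zeta n\rceil$. By the strong Markov property, the probability that $[1,n]$ contains no valley of the chosen sign is at most $4C_1\zeta+e^{-p'/\zeta}+o(1)$. As $\zeta$ is arbitrary, (\ref{rigid}) proves (b).

In case (a), take $N=\lfloor n/(\ln n)^2\rfloor$. Since $\kappa s<1$, the probability that the first $N$ trials are too long or all fail is $O((\ln n)^{-2})$. This is summable along $n=2^i$. By the Borel--Cantelli lemma, (\ref{rigid}) holds almost surely for all large $n$ of this form. Since $\|d\|_n$ increases with $n$, (a) follows.
\end{proof}

The last lemma is needed only for Theorem 2(c) when $\gamma\le0$.

\begin{lemma}
Let $\gamma\le0$ and $Q_k=\prod_{i=1}^k|b_0Y_{-i}|$. For every $J>0$,
$$\liminf_{n\to\infty}P\Big(Q_k\le n^{-3}\text{ and }\max_{i\le k}Q_i\le n^J\text{ for some }k\le\sqrt n\Big)\ge\frac J{J+3}.$$
\end{lemma}

\begin{proof}
If $\gamma<0$, the probability tends to one by the ergodic theorem. Let $\gamma=0$ and $U_t=\ln|b_0Y_t|$. Take a second stationary chain $X'$ with the same errors and an independent initial state. Since
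$$(U_k-U_k')^2\le C|Y_k-Y_k'|^{\delta/2}\big(|Y_k|^{-\delta/2}+|Y_k'|^{-\delta/2}\big),$$
the bounds (\ref{couple}) and (\ref{neg}) give $E\{E(U_k\mid X_0)\}^2\le E(U_k-U_k')^2\le Cq^k$. So $h(x)=\sum_{k\ge1}E_xU_k$ converges in $L^2(\nu)$; we fix a finite Borel version. The variables $D_t=U_t+h(X_t)-h(X_{t-1})$ are square integrable, stationary and ergodic martingale differences.

Suppose that $ED_1^2=0$. Then, for some $x$ and Lebesgue almost every $e$, conditionally on $X_0=x$ and $\eta_1=e$,
$$\ln|b_0(x_2+e)|=h(x)-h(X_3)-U_2-U_3\quad\text{almost surely}.$$
Let $e\to-x_2$ through such values. The state $X_1$ converges, so $U_2$ and $U_3$ are tight. The law of $X_3$ converges in total variation by Lemma 1(a), so $h(X_3)$ is tight too. But the left side tends to $-\infty$. Hence $ED_1^2>0$.

Donsker's theorem holds for such martingale differences (Billingsley, 1968, Theorem 23.1). It carries over to $U_t$, because $\max_{t\le N}|h(X_t)|=o_p(\sqrt N)$. Reversing time on finite intervals, we find that $v\mapsto\ln Q_{\lfloor v(\ln n)^2\rfloor}/\ln n$ converges weakly, on every bounded interval, to a nondegenerate Brownian motion. That process goes below $-3$ before reaching $J$ with probability $J/(J+3)$.
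\end{proof}

\begin{proof}[Proof of Theorem 2]
\emph{Parts (a) and (b).} We have $\min L_n\le L_n(\beta_0,\mu_0,\eta_1)=\sum\varepsilon_t^2$. So $\max_t|\hat\eta_t|$ and $\max_t|\eta_t|$ are $O(\sqrt n)$ almost surely, and so is $\|d\|_n$ at the LSE. By Theorem 1 there is $s<1$ with $c(s)\ge\bar b$. Lemma 4(a) with $1<\kappa<1/s$ gives $\hat\beta_n-\beta_0=o(n^{-1/2})$ almost surely.

If $\gamma\le0$, then $c(s)>|b_0|$ for every $s$. So eventually $|\hat b_n|\le c(s)$, and Lemma 4(a) applies with arbitrarily large $\kappa$. This proves (b) for $\gamma\le0$.

Let $\gamma>0$. Write $\bar\eta$ and $\bar d$ for sample means, and put $L_n^*=\sum(\eta_t-\bar\eta)^2=L_n(\beta_0,\bar\eta,\eta_1)$. With probability tending to one, $|\bar\eta|\le\bar\mu$, and then $\min L_n\le L_n^*$. Consider the points of the parameter set at which $L_n\le L_n^*+n$. Uniformly over them $\|d\|_n=O_p(\sqrt n)$. As above, they all satisfy $|b-b_0|\le n^{-1/2}$ with probability tending to one. Lemmas 3 and 4(b) then give, for all these points,
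\begin{equation}\label{both}
n^{1/\alpha}|\Delta|+\sum_{t=1}^n\xi_t|d_t|\le C_n\|d\|_n,\qquad C_n=O_p(1).
\end{equation}
Consequently,
\begin{align*}
L_n-L_n^*&\ge\sum_{t=1}^n(\eta_t-\bar\eta+d_t-\bar d)^2-L_n^*
=\sum_{t=1}^nd_t^2-n\bar d^{\,2}+2\sum_{t=1}^n(\eta_t-\bar\eta)d_t\\
&\ge(1-C_n^2/n)\|d\|_n^2-2(1+|\bar\eta|)C_n\|d\|_n .
\end{align*}
At the LSE the left side is not positive, so $\|d\|_n=O_p(1)$ there. Now (\ref{both}) proves (b). Since $\alpha<1$, the proof of (a) is complete as well. The same inequality shows that $\min L_n\ge L_n^*-O_p(1)$, and that $\|d\|_n=O_p(k_n^{1/2})$ uniformly where $L_n\le L_n^*+k_n$. This proves Remark 2.

\emph{Part (c).} Let $I_t$ indicate that $t$ is resolved, with $I_1=0$. It is $\mathcal F_{t-1}$-measurable, since $e_t(\beta,z)-Y_t$ and $\mathcal C_{t-1}$ depend only on $Y_0,\dots,Y_{t-1}$. The event
$$\mathcal E_n=\Big\{\max_{t\le n}|\eta_t|\le n/2,\ \max_{t\le n}|\hat\eta_t|\le n\Big\}$$
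has probability tending to one. On it, $(\beta_0,\eta_1)$ and $(\hat\beta_n,\hat z_n)$ belong to every $\mathcal C_t$. So $|\hat\eta_t-\eta_t|\le1/n$ at every resolved time.

Suppose that $\gamma>0$. Given $t$, take $\beta=\beta_0$ and choose $z$ so that $d_t=1$. Then $d_i=\pi_{i,t}(b_0)$ for $i\le t$. By (\ref{G}), $P(\|d\|_t>n/2)\le Cn^{-s_1}$. If $\|d\|_t\le n/2$ and $\mathcal E_n$ occurs, this candidate lies in $\mathcal C_{t-1}$, and $t$ is not resolved. Thus $\sum I_t=o_p(n)$, and $\mathcal T_n=\{1,\dots,n\}$ with probability tending to one. By (\ref{both}), $\tilde\mu_n=\bar\eta+O_p(1/n)$ and $\tilde\sigma_n^2=L_n^*/n+O_p(1/n)$.

Suppose that $\gamma\le0$. Fix $J>0$ and put $n'=\lfloor n/\ln n\rfloor$. On $\mathcal E_n$ we have $\|d\|_{n'}\le2n$ throughout $\mathcal C_{n'}$. Apply Lemma 4(a) at sample size $n'$, first with $c(s)\ge\bar b$ and $\kappa>1$ to get $\sup_{\mathcal C_{n'}}|\Delta|=o_p(1)$, and then with $s$ small. We obtain $\sup_{\mathcal C_{n'}}|\Delta|\le n^{-J-4}$ with probability tending to one.

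Let $t>n'$. The sequence $|\pi_{t-k,t}(b_0)|^{-1}$, $1\le k\le\sqrt n$, has the same law as $(Q_k)$. Suppose that it satisfies the event in Lemma 5 for some $k$, that $\mathcal E_n$ occurs, and that the bound on $\Delta$ holds. Solving (\ref{key}) on $[t-k,t]$ for $d_t$ gives, throughout $\mathcal C_{t-1}\subset\mathcal C_{n'}$,
$$|d_t|\le\frac{|d_{t-k}|}{|\pi_{t-k,t}(b)|}+\frac{|\Delta|}{|b|}\sum_{i=1}^k\frac{\xi_{t-i}}{|\pi_{t-i,t}(b)|}\le C\big(n\cdot n^{-3}+n^{-J-4}\cdot n^{J+2}\big)\le Cn^{-2}.$$
So $t$ is resolved when $n$ is large. Hence $\limsup_nn^{-1}\sum_tP(I_t=0)\le3/(J+3)$. Since $J$ is arbitrary, $\sum_tP(I_t=0)=o(n)$.

It follows that $\mathcal T_n$ is the set of resolved times with probability tending to one, and that $\#\mathcal T_n/n\to1$ in probability. Because $I_t$ is $\mathcal F_{t-1}$-measurable,
$$E\Big\{\sum_t(1-I_t)\varepsilon_t\Big\}^2=E\sum_t(1-I_t)\varepsilon_t^2=o(n).$$
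If $E\varepsilon_1^4<\infty$, then likewise $E\{\sum_t(1-I_t)(\varepsilon_t^2-\sigma_0^2)\}^2=o(n)$. Replacing $\hat\eta_t$ by $\eta_t$ at the resolved times changes $\tilde\mu_n$ and $\tilde\sigma_n^2$ by $O_p(1/n)$.

For every $\gamma$, therefore, $\tilde\sigma_n^2$ is consistent and $\tilde\mu_n-\mu_0=n^{-1}\sum\varepsilon_t+o_p(n^{-1/2})$. Under a fourth moment, also $\tilde\sigma_n^2-\sigma_0^2=n^{-1}\sum(\varepsilon_t^2-\sigma_0^2)+o_p(n^{-1/2})$. By (a), $\tilde\phi_n-\phi_0=b_0(\tilde\mu_n-\mu_0)+o_p(1/n)$ and $\hat b_n^2-b_0^2=o_p(1/n)$. The central limit theorem for i.i.d.\ vectors completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem 3]
By a diagonal argument, (\ref{tv}) follows if $d_{TV}(P_{n,\beta_n},P_{n,\beta_0})\to0$ whenever $\beta_n-\beta_0=o(n^{-1/\alpha})$. Fix such a sequence.

We first deal with the initial law. Near $\beta_0$ we have $E|a+b\eta_1|^\delta\le q<1$. So the invariant law $\nu_\beta$ exists, and by (\ref{series}) the stationary state $X_0$ is continuous in probability as a function of $\beta$. Running the chain for two steps and using Lemma 1(a) with $s=0$, we see that $\nu$ has a density and that $d_{TV}(\nu_{\beta_n},\nu)\to0$. Let $g$ be the convolution of $\nu$ with a centered normal density of small variance. It is positive and continuous, it has bounded marginal densities, and it is as close to $\nu$ in total variation as we wish. Changing the initial law changes the law of the data by no more than the distance between the initial laws. We may therefore start both chains from $g$.

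Under $\beta$, the map $(Y_0,\eta_1,Z_0,\eta_2,\dots,\eta_n)\mapsto(Y_0,\eta_1,Y_1,\dots,Y_n)$ is a triangular bijection with unit Jacobian. Given the observations, $\eta_n$ is an affine function of $\eta_1$ with slope $\prod_{t=2}^n(-bY_{t-2})$. The enlarged data $(Y_0,\dots,Y_n,\eta_n)$ thus have the density
$$g(Y_0,Y_1-e_1)\prod_{t=1}^nf(e_t-\mu_0)\prod_{t=2}^n|bY_{t-2}|^{-1},$$
where $e_t=e_t(\beta,z)$ and $z$ is determined by $e_n=\eta_n$. Under $\beta_0$, the likelihood ratio of $\beta_n$ to $\beta_0$ is therefore
$$\Lambda_n=\Big|\frac{b_0}{b_n}\Big|^{n-1}\,\frac{g(Y_0,Z_0-d_1)}{g(Y_0,Z_0)}\,\prod_{t=1}^n\frac{f(\varepsilon_t+d_t)}{f(\varepsilon_t)},\qquad\text{with }d_n=0 .$$
The first factor tends to one because $\alpha<1$. Lemma 3 gives $\sum_t\xi_t|d_t|=o_p(1)$. So the second factor tends to one in probability by the continuity of $g$, and the third by the condition on $\ln f$. The total variation distance for the enlarged data is $E(1-\Lambda_n)^+$, which tends to zero. Discarding $\eta_n$ cannot increase it. This proves (\ref{tv}).

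Finally, take $\zeta$ so small that the upper limit in (\ref{tv}) is at most $1/3$. Some coordinate of $v$ has modulus at least $1/2$. So there is $\beta_n$ with $|\beta_n-\beta_0|=\zeta n^{-1/\alpha}$ and $|v^\top(\beta_n-\beta_0)|\ge\zeta n^{-1/\alpha}/2$. The two events $\{|S_n-v^\top\beta|<\zeta n^{-1/\alpha}/4\}$, for $\beta=\beta_0$ and $\beta=\beta_n$, are disjoint. Hence the two error probabilities add up to at least $1-d_{TV}(P_{n,\beta_n},P_{n,\beta_0})\ge2/3-o(1)$, and the larger is at least $1/3-o(1)$.
\end{proof}

\end{document}
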